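\documentclass[pre,onecolumn,amsfonts]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand\E{\mathbb{E}}
\newcommand\vn{\circledast}
\newcommand\cn{\boxtimes}
\newcommand\sech{\operatorname{sech}}

\begin{document}
\title{Channel universality of regular Gallager codes: an asymptotically sharp boundary,\\
and the high-rate solution for Gaussian and Laplace noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The equilibrium phase diagram of regular $(C,K)$ Gallager codes, $3\le C<K$, is studied rigorously at the Nishimori temperature over binary-input output-symmetric channels. The expected picture has a single first-order transition, above which belief propagation is an optimal bitwise decoder. We determine the asymptotic range of degrees in which this picture holds regardless of the channel. For each $\eta>0$ it holds on every channel when $C$ is large and $\ln K\le(4\ln2-\eta)C/\ln C$. When $\ln K\ge(4\ln2+\eta)C/\ln C$, suitable channel families have a number of transitions that tends to infinity with $K$. On the Gaussian and Laplace channels the expected picture holds for all but finitely many pairs $(C,K)$. For fixed $C$ and $K\to\infty$, density evolution on these two channels reduces exactly to one explicit scalar recursion, which gives the limiting spinodal point, transition point and overlap.
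\end{abstract}

\maketitle

\section{Introduction}

We ask how far the phase diagram of a regular Gallager code~\cite{Gallager}, with column weight $C$ and row weight $K$, depends on the channel. Tanaka and Saad~\cite{TS} proposed that low-density parity-check codes show a form of universality over binary-input output-symmetric (BIOS) channels. Their numerical solution of the replica equations for the Gaussian and Laplace channels gave the picture already seen on the binary symmetric channel (BSC). A ferromagnetic solution competes with one suboptimal solution, and the two exchange dominance at a single first-order transition. Their other main prediction, that MacKay--Neal codes reach capacity at fixed degrees, has been proved for a family of degrees by Kasai~\cite{Kasai}.

In coding theory the picture for Gallager codes appears as the Maxwell construction: above the threshold of optimal decoding, belief propagation (BP) should compute the true marginals~\cite{MMRU}. The erasure channel is well understood, and irregular ensembles can have several jumps there~\cite{MMU,MMRU}. The closest earlier result for general channels is due to Giurgiu, Macris and Urbanke~\cite{GMU}, who built on~\cite{KRU}. For even $K$ they proved that the BP solution gives the entropy above threshold, under a regularity condition. They verified that condition when the channel entropy exceeds a bound of order $K^{-1/4}$. This settles large degrees at a fixed rate, but the bound does not reach the threshold once $K\gg C^{4/3}$. They conjectured that the condition can be removed (see the discussion after their Theorem~7).

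We show that the answer changes at $K\approx16^{C/\ln C}$. For large $C$ and $\ln K\le(4\ln2-\eta)C/\ln C$, the picture holds on every BIOS channel (Theorem~\ref{thm:below}). For large $K$ and $\ln K\ge(4\ln2+\eta)C/\ln C$, the conjecture fails and the number of transitions can be made arbitrarily large, even at $C=3$ (Theorem~\ref{thm:above}). On the Gaussian and Laplace channels, however, the picture holds for all but finitely many degree pairs, on both sides of the boundary. At fixed $C$ and $K\to\infty$ these channels are exactly solvable and have the same rescaled diagram (Theorem~\ref{thm:flat}). A high-rate scaling of this kind was studied in~\cite{ZP} for the erasure channel, where density evolution is scalar from the start.

Section~\ref{sec:frame} sets up the channels and the code. Section~\ref{sec:analysis} develops the tools, the main one being a contraction estimate that is uniform in $K$ and in the channel. The theorems are stated and proved in Section~\ref{sec:results}. Two auxiliary proofs are in the appendices.

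\section{The general framework}\label{sec:frame}

\subsection{Symmetric channels}

We identify a BIOS channel $a$ with the law of its field $h=\frac12\ln[p(y)/p(-y)]\in(-\infty,\infty]$ under the input $+1$. The measure $e^{-h}a(dh)$ on $\mathbb R$ is even, and $a$ is determined by the law of $D=|\tanh h|$. The perfect and useless channels are $\Delta_\infty$ and $\Delta_0$. The operation $a\vn b$ adds independent fields, and $a\cn b$ multiplies their hyperbolic tangents. With $\gamma_k=1/[2k(2k-1)]$, so that $\sum_{k\ge1}\gamma_k=\ln2$, put
\[
q_k(a)=\E_aD^{2k},\quad v_k=1-q_k,\quad V=v_1,\quad
H=\sum_k\gamma_kv_k,\quad B(a)=\E_a\sqrt{1-D^2}=\E_ae^{-h}.
\]
Thus $H$ is the entropy in nats and $B$ is the Bhattacharyya parameter. Operations and functionals are extended linearly to differences of channels.

We use the following standard facts~\cite{RU,KYMP}. Channels form a compact set under weak convergence of $D$, and all these operations and functionals are continuous. One has
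\begin{equation}\label{eq:alg}
q_k(a\cn b)=q_k(a)q_k(b),\quad B(a\vn b)=B(a)B(b),\quad H(a\vn b)+H(a\cn b)=H(a)+H(b).
\end{equation}
Also $B(a\cn b)\le B(a)+B(b)$, $B^2\le V\le B$ and $V/2\le H\le B$. Jensen's inequality gives $H\le\mathsf h(V)$, with equality for a BSC. Here $\mathsf h(v)=\sum_k\gamma_k[1-(1-v)^k]$ is concave and behaves as $(v/4)\ln(1/v)$ near zero.

Write $a\preceq b$ if $b$ is a degraded version of $a$, and $a\prec b$ if also $a\ne b$. This order is closed and is preserved by both operations, and $v_k$, $H$ and $B$ increase along it. If $a\prec b$, then
\begin{equation}\label{eq:strict}
V(a)<V(b),\qquad H(a\vn e)<H(b\vn e)\quad\text{for every }e\ne\Delta_\infty .
\end{equation}
The first inequality is strict convexity of the square, and the second is~\cite[Proposition 8(iv)]{KYMP}. Every $b$ is a degraded version of the erasure channel with erasure probability $1-\E_bD$, so
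\begin{equation}\label{eq:erasure}
v_k(a\vn b)\ge(1-\E_bD)\,v_k(a)\ge\tfrac12B(b)^2v_k(a).
\end{equation}
Finally, observations that are independent given the input have diminishing returns. In particular, $H(a\vn b^{\vn\ell})$ is convex in $\ell$.

A \emph{family} is a continuous map $d\mapsto c_d$ on an interval such that $c_d\prec c_{d'}$ for $d<d'$.

\subsection{Gallager code}

Let $3\le C<K$. Take $M$ bits with $C$ sockets each and $MC/K$ checks with $K$ sockets each, and match the sockets uniformly. Send a uniform codeword $X$ through the channel $c$, and let $s_M(c)=M^{-1}\E H(X|Y)$, the average being over the graph. By symmetry we may instead take $X$ uniform on $\{\pm1\}^M$ and disclose the values of the checks.

Let $e_M$ be the law of the posterior field of a random bit when its own channel output is withheld, again averaged over the graph. The full posterior field has law $c\vn e_M$. The \emph{overlap} is
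\[
m_M(c)=M^{-1}\sum_j\E\bigl[X_j\,\E(X_j|Y)\bigr]=q_1(c\vn e_M).
\]
An interior point $d$ of a family is a \emph{transition} if the overlap jumps there:
\[
\lim_{\epsilon\downarrow0}\liminf_{M\to\infty}\,[m_M(c_{d-\epsilon})-m_M(c_{d+\epsilon})]>0 .
\]

For a channel $u$ write $\hat u=u^{\cn(K-1)}$. The saddle-point equations of~\cite{TS} are the fixed-point equations of density evolution,
\begin{equation}\label{eq:de}
u=c\vn\hat u^{\vn(C-1)} .
\end{equation}
The ferromagnetic solution is $u=\Delta_\infty$. Iteration from $\Delta_0$ converges to the \emph{BP solution} $u_c$, and every fixed point satisfies $u\preceq u_c$. Since the graph is locally a tree, every limit point $e$ of $e_M$ satisfies $e\preceq\hat u_c^{\vn C}$~\cite{RU}.

The ferromagnetic free energy minus the replica-symmetric free energy of $u$ is
\[
\Phi(u;c)=H(c\vn\hat u^{\vn C})-CH(\hat u)+C\Bigl(1-\frac1K\Bigr)H(u^{\cn K}).
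\]
It is affine in $c$, with $\Phi(\Delta_\infty;c)=0$ and $\Phi(\Delta_0;c)=H(c)-(C/K)\ln2$.

\begin{proposition}\label{prop:rs}
The limit $s(c)=\lim_Ms_M(c)$ exists and equals $\max_u\Phi(u;c)$.
\end{proposition}

This follows from established interpolation and cavity arguments~\cite{Mon05,Mon08,ASS,CKPZ,CP}. We use it only as a tool, and Appendix~\ref{app:rs} gives a proof in the required form. The question is which $u$ attains the maximum. We call $c$ \emph{ordinary} for $(C,K)$ if every maximizer is $\Delta_\infty$ or $u_c$. Along a family, the spinodal point is $d_s=\inf\{d:u_{c_d}\ne\Delta_\infty\}$ and the threshold of optimal decoding is $d_t=\inf\{d:s(c_d)>0\}$.

\section{Analysis}\label{sec:analysis}

\subsection{Free energy at a saddle point}

The following stationarity computation is standard; compare~\cite{KYMP}.

\begin{lemma}\label{lem:fixed}
Every local maximizer of $\Phi(\cdot\,;c)$ satisfies Eq.~\eqref{eq:de}.
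\end{lemma}

\begin{proof}
Put $\delta=c\vn\hat u^{\vn(C-1)}-u$. By Eq.~\eqref{eq:alg}, the derivative of $\Phi(u+t\delta;c)$ at $t=0$ is
$C(K-1)\sum_k\gamma_kq_k(u)^{K-2}q_k(\delta)^2$.
If $u\ne\Delta_0$, this is positive unless $\delta=0$. If $u=\Delta_0$ and $\delta\ne0$, then $c\ne\Delta_0$. The increment of $\Phi$ is then $Ct^{K-1}[\ln2-H(c^{\cn K})]+O(t^K)$, which is positive for small $t$.
\end{proof}

For a fixed point $u$, let $x_k=Kv_k(u)$. Let $N_k$ be binomial with $K$ trials and mean $x_k$, and put $P_k=\Pr(N_k\ge2)$. Since $K[H(u^{\cn K})-H(\hat u)]=\sum_k\gamma_k\Pr(N_k=1)$, Eq.~\eqref{eq:alg} gives
\begin{equation}\label{eq:binom}
K\Phi(u;c)=KH(c\vn\hat u^{\vn C})-C\sum_k\gamma_kP_k=\sum_k\gamma_k\,\E\bigl[(N_k-C)1_{N_k\ge2}\bigr].
\end{equation}
Both $x_k$ and $P_k$ are nondecreasing in $k$. Conditioning on the position of the second success shows that $\E(N_k|N_k\ge2)\le2+x_k$. Comparing a maximizer $u$ first with $\Delta_\infty$ and then with $\Delta_0$, we obtain
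\begin{gather}
\sum_k\gamma_kP_k\,(x_k+2-C)\ge0,\label{eq:max1}\\
K[H(c)-H(u)]\le C(1-P_1)\ln2 .\label{eq:max2}
\end{gather}

We need one more estimate. Suppose that $x_\ell\ge1$ and that all $x_k$ are at most an integer $L$. Because $x_k/k$ is nonincreasing,
\begin{equation}\label{eq:sum}
\sum_{k\ge\ell}\gamma_kx_k\le\frac{x_\ell}{\ell}\sum_{k\ge\ell}\gamma_k\min(k,L\ell)\le\frac{x_\ell}{4\ell}(\ln L+4).
\end{equation}
Indeed, the terms of the middle sum with $k\le L\ell$ total at most $\frac12+\frac14\ln(2L)$, and the others total at most $\frac14$.

\subsection{From the free energy to the overlap}

For $c\preceq c'$, the function $s_M((1-t)c+tc')$ is convex in $t$, by diminishing returns. By the chain rule for entropy its derivative is
\begin{equation}\label{eq:slope}
H(c'\vn e_M)-H(c\vn e_M),
\end{equation}
with $e_M$ evaluated at the current channel~\cite{MMRU}.

\begin{proposition}\label{prop:overlap}
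(a) Suppose that every member of a family is ordinary. For $d<d_t$ the overlap tends to $1$. For $d>d_t$, writing $c=c_d$, we have $s(c)=\Phi(u_c;c)$ and $e_M\to\hat u_c^{\vn C}$, so that BP is an asymptotically optimal bitwise decoder. For $d>d_t$ the limiting overlap is continuous and bounded away from $1$. Hence $d_t$ is a transition if it is interior, and there is no other.

(b) If a family is affine near an interior point $d$ and $s$ is not differentiable there, then $d$ is a transition.
\end{proposition}

\begin{proof}
(a) Let $d<d'<d_t$. By convexity, the expression~\eqref{eq:slope} for the pair $c_d,c_{d'}$ tends to zero at $t=0$. By Eq.~\eqref{eq:strict}, $e_M\to\Delta_\infty$.

For $d>d_t$ the unique maximizer is $u_c$, and it is continuous in $d$ by compactness. Let $u_t$ be a maximizer for $c^t=(1-t)c+t\Delta_\infty$. Convexity gives
\[
t\liminf_MH(c\vn e_M)\ge s(c)-s(c^t)\ge\Phi(u_t;c)-\Phi(u_t;c^t)=tH(c\vn\hat u_t^{\vn C}).
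\]
As $t\to0$ we have $u_t\to u_c$. Every limit point $e$ of $e_M$ therefore satisfies $H(c\vn e)\ge H(c\vn\hat u_c^{\vn C})$. Since $e\preceq\hat u_c^{\vn C}$, Eq.~\eqref{eq:strict} forces $e=\hat u_c^{\vn C}$.

A fixed point $u\ne\Delta_\infty$ has $B(u)\le B(\hat u)^2\le K^2B(u)^2$. Hence $B(\hat u)\ge B(u)\ge K^{-2}$ and $V(u\vn\hat u)\ge K^{-8}$, which bounds the overlap away from $1$.

(b) Suppose that $d$ is not a transition. Choose $\epsilon\to0$ and $M\to\infty$ so that the difference of the overlaps at $d\pm\epsilon$ tends to zero and the laws $e_M$ at these points converge to $e^-\preceq e^+$. If $M$ grows fast enough, convexity keeps the two derivatives~\eqref{eq:slope} apart. Thus $e^-\ne e^+$. Equation~\eqref{eq:strict} gives $c_d\vn e^-\prec c_d\vn e^+$ and then $V(c_d\vn e^-)<V(c_d\vn e^+)$, a contradiction.
\end{proof}

\subsection{A contraction estimate}

For $0\le r<1$ define
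\[
\psi_r(a)=\E_a\frac{1-D^2}{1-rD^2}=\sum_k(1-r)r^{k-1}v_k(a).
\]
Then $\|\delta\|=\sup_r|\psi_r(\delta)|$ is a norm on differences of channels. The reason for this choice is that both node operations act on the functionals $\psi_r$ through positive kernels.

For a variable node, the addition formula for $\tanh$ gives $V(a\vn b)=\E_a[(1-D^2)\psi_{D^2}(b)]$, the integrand being zero at $D=1$. In particular $V(a\vn b)\ge V(a)V(b)$. If $\chi_r$ is the BSC with $D^2=r$, then $(1-r)\psi_r(b)=V(\chi_r\vn b)$. Consequently, for a difference $\delta$ of channels,
\begin{equation}\label{eq:var}
(1-r)\psi_r(a\vn\delta)=\E_{\chi_r\vn a}\bigl[(1-D^2)\psi_{D^2}(\delta)\bigr],
\qquad|\psi_r(a\vn\delta)|\le\psi_r(a)\|\delta\| .
\end{equation}
For a check node, the identity
$\frac{1-yz}{1-ryz}=\frac{1-y}{1-ry}+\frac{(1-r)y}{1-ry}\cdot\frac{1-z}{1-ryz}$
gives
\begin{equation}\label{eq:check}
\psi_r(w\cn\delta)=\E_w\Bigl[\frac{(1-r)D^2}{1-rD^2}\,\psi_{rD^2}(\delta)\Bigr].
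\end{equation}

Let $u,u'$ be fixed points and put $\delta=\hat u'-\hat u$. Telescoping yields
\begin{equation}\label{eq:tele}
u'-u=(C-1)\,c\vn b\vn\delta,\qquad\delta=(K-1)\,w\cn(u'-u).
\end{equation}
Here $b$ is the average over $i$ of $\hat u^{\vn i}\vn(\hat u')^{\vn(C-2-i)}$, and $w$ is the average of $u^{\cn i}\cn(u')^{\cn(K-2-i)}$. By Eq.~\eqref{eq:var},
\[
|\psi_r(u'-u)|\le C\|\delta\|\,\psi_r(c)=C\|\delta\|\,\psi_r(c-\Delta_\infty).
\]
Applying Eq.~\eqref{eq:check} to both $u'-u$ and $c-\Delta_\infty$ gives
\begin{equation}\label{eq:contract}
|\psi_r(\delta)|\le C\|\delta\|\sum_k(1-r)r^{k-1}\,Kv_k(c)\,q_k(w).
\end{equation}

\begin{lemma}\label{lem:unique}
For every $\eta>0$ there is $x_0(\eta)$ with the following property. For all $C$, $K$ and $c$, a fixed point $u$ with $KV(u)\ge x_*:=\max\{x_0,(1+\eta)\ln C\}$ equals $u_c$.
\end{lemma}

\begin{proof}
In this proof $o(1)$ refers to $x_0\to\infty$ and is uniform in $C$, $K$ and $c$. We have $K\ge x_*$ and $C\le e^{x_*/(1+\eta)}$, so $Cq_1(\hat u)\le Ce^{-x_*(1-1/K)}=o(1)$. By Eq.~\eqref{eq:alg}, $\ln2-H$ is subadditive under $\vn$, and it lies between $q_1/2$ and $q_1$. Hence $q_1(\hat u^{\vn(C-1)})=o(1)$.

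Take $u'=u_c$. Equation~\eqref{eq:erasure} gives $v_k(u')\ge v_k(u)\ge(1-o(1))v_k(c)$ for all $k$, so that $q_k(w)\le\exp[-(1-o(1))Kv_k(c)]$. Moreover $Kv_k(c)\ge x_*$. Equation~\eqref{eq:contract} now yields
\[
\|\delta\|\le\|\delta\|\,C\sup_{x\ge x_*}xe^{-(1-o(1))x}=o(1)\,\|\delta\| .
\]
Thus $\delta=0$, and $u=u'$ by Eq.~\eqref{eq:tele}.
\end{proof}

\section{Results}\label{sec:results}

\subsection{Universality below the boundary}

\begin{theorem}\label{thm:below}
For every $\eta>0$ there is $C_0$ such that, if $K>C\ge C_0$ and
\[
\ln K\le(4\ln2-\eta)\,\frac{C}{\ln C},
\]
then every BIOS channel is ordinary. In particular, Proposition~\ref{prop:overlap}(a) applies to every family.
\end{theorem}

\begin{proof}
Let $u\ne\Delta_\infty$ be a maximizer. Then all $P_k$ are positive, and the terms of Eq.~\eqref{eq:max1} with $x_k<1$ are negative. There is therefore a first index $\ell$ with $x_\ell\ge1$, and $P_\ell\ge1-e^{-1}-\frac12>\frac18$. Drop the earlier terms and apply Eq.~\eqref{eq:sum} with $L=K$:
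\[
(C-2)P_\ell\sum_{k\ge\ell}\gamma_k\le\frac{x_\ell}{4\ell}(\ln K+4).
\]
If $\ell\ge2$, then $x_\ell\le2x_{\ell-1}<2$. Since $\sum_{k\ge\ell}\gamma_k\ge1/(4\ell)$, this gives $C-2\le16(\ln K+4)$, which is false for large $C$. Thus $\ell=1$ and
\[
x_1\ge\frac{4(C-2)P_1\ln2}{\ln K+4}.
\]
Using $P_1>\frac18$, we see that $x_1\to\infty$ uniformly as $C\to\infty$, and hence $P_1\to1$. The same inequality then gives $x_1\ge(1+\eta/3)\ln C$ for large $C$. By Lemma~\ref{lem:unique}, $u=u_c$.
\end{proof}

\subsection{Many transitions above the boundary}

\begin{theorem}\label{thm:above}
For every $\eta>0$ and $n\ge2$ there is $K_0$ such that, if $K\ge K_0$, $C\ge3$ and
\[
\ln K\ge(4\ln2+\eta)\,\frac{C}{\ln C},
\]
then some piecewise affine family with a finite output alphabet has at least $n$ transitions. On a nondegenerate interval of this family, $s(c)>\max\{0,\Phi(u_c;c)\}$.
\end{theorem}

The channels are mixtures of BSCs with widely separated reliabilities. We arrange that the corresponding groups of bits become undecodable one group at a time.

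\begin{proof}
If the statement failed, it would fail along a sequence with $K\to\infty$ on which $C$ is either constant or tends to infinity. We construct the family for all late terms of such a sequence.

\emph{The construction.} Let $a_j$ be the BSC with flip probability $e^{-t_j}$, where $t_j\to\infty$. For $1\le j\le n$ and numbers $\xi_j>0$, put
\[
\epsilon_j=\frac{\xi_j}{KV(a_j)},\qquad c^{(j)}=\Delta_\infty+\sum_{i\le j}\epsilon_i(a_i-\Delta_\infty),\qquad S_j=KV(c^{(j)})=\sum_{i\le j}\xi_i .
\]
Join $c^{(0)}=\Delta_\infty,c^{(1)},\dots,c^{(n)}$ by segments. For large $t_j$, direct calculation gives
\begin{equation}\label{eq:bsc}
V(a_j)\ge e^{-t_j},\quad K\epsilon_jB(a_j)\le\xi_je^{t_j/2},\quad
\tfrac14\xi_jt_j\le K\epsilon_jH(a_j)\le\xi_jt_j,\quad\mathsf h'(V(a_j))\ge\tfrac14t_j .
\end{equation}
Let $B_j^2=1-(1-S_{j-1}/K)^{K-1}$, so that $B_1=0$. Our parameters will satisfy
\begin{equation}\label{eq:param}
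\sum_j\epsilon_j\le1,\qquad C\xi_j\le e^{2t_j},\qquad4B_j^C\le e^{-20t_j}.
\end{equation}

Parametrize segment $j$ by $d\in[0,1]$. Call $u$ \emph{low} if $B(\hat u)^C\le e^{-20t_j}$, and \emph{high} if $B(\hat u)^C\ge e^{-9t_j}$. We claim that every fixed point on the segment is low or high.

To see this, separate the inputs of a check according to whether their channel component is $a_j$. Subadditivity of $B$ under $\cn$, and Jensen's inequality for the remaining inputs, give
\[
B(\hat u)\le B_j+d\,\xi_je^{t_j/2}B(\hat u)^{C-1}.
\]
If $u$ is not high, then $B(\hat u)^{C-2}\le e^{-3t_j}$, so the last term is at most $B(\hat u)/C$. Hence $B(\hat u)^C\le(1-1/C)^{-C}B_j^C\le4B_j^C$, and $u$ is low. The same bound shows that all fixed points at $d=0$ are low. We shall verify below that
\begin{equation}\label{eq:end}
\text{no maximizer at $d=1$ is low.}
\end{equation}

Assume this for now. The values of $d$ with a low maximizer form a closed set, and so do those with a high maximizer. The two sets cover $[0,1]$, so they meet at an interior point $d_*$. The slope of the affine function $d\mapsto\Phi(u;c_d)$ is $\epsilon_jH(a_j\vn\hat u^{\vn C})$. It is at most $\epsilon_je^{-20t_j}$ for low $u$, and at least $\frac12\epsilon_je^{-19t_j}$ for high $u$. Thus $s$ has a corner at $d_*$, and Proposition~\ref{prop:overlap}(b) gives a transition in each segment. By convexity, all maximizers are low for $d<d_*$.

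For the last assertion, maximize $\Phi(\cdot\,;c_d)$ over the compact set $B(\hat u)^C\ge e^{-10t_j}$. At $d_*$ all the restricted maximizers are high. For $d$ near $d_*$ they therefore lie in the interior of this set, and are high fixed points by Lemma~\ref{lem:fixed}. Hence $u_{c_d}$ is high near $d_*$, and it is not a maximizer just below $d_*$. On segment $2$ we also have $s>0$, because $s$ increases strictly after the first corner.

It remains to choose the parameters and prove~\eqref{eq:end}. From now on $c=c^{(j)}$.

\emph{Constant $C$.} Take $t_j=100^{-j}\ln K$ and $\xi_j=e^{-t_j/(2C)}$. Then $\epsilon_j\to0$, and $\xi_it_i=o(\xi_j)$ for $i<j$. For $j\ge2$ we have $B_j^C\le S_{j-1}^{C/2}=O(e^{-25t_j})$. Thus Eq.~\eqref{eq:param} holds.

Diminishing returns and Eq.~\eqref{eq:alg} give $K\Phi(c;c)\ge KH(c)-CH(c^{\cn K})$, which is Gallager's bound~\cite{Gallager}. Therefore
\[
Ks(c)\ge\tfrac14\xi_jt_j-C\mathsf h(S_j)=(\tfrac18-o(1))\,\xi_jt_j .
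\]
By Eq.~\eqref{eq:binom}, a low fixed point has $K\Phi\le KH(c^{(j-1)})+\xi_je^{-19t_j}=o(\xi_j)$. This proves~\eqref{eq:end}.

\emph{Growing $C$.} Fix $0<\rho\le\frac14$ with $4\ln2\le(1-2\rho)(4\ln2+\eta/2)$. Take
\[
t_1=\Bigl(4\ln2+\frac\eta2\Bigr)\frac C{\ln C},\quad\xi_1=(1-\rho)\ln C;\qquad
t_i=\frac{Ce^{-S_{i-1}}}{50},\quad\xi_i=\Xi\quad(i\ge2),
\]
where $\Xi$ is a large constant depending only on $n$. For $i\ge2$, $t_i$ is of order $C^\rho$ and $B_i^C\le e^{-(25-o(1))t_i}$. The hypothesis on $K$ gives $\epsilon_i\to0$ for all $i$. Thus Eq.~\eqref{eq:param} holds. Note also that $KH(c)=O(C)$.

Let $u$ be a maximizer. For $i\le j$ put
\[
u_i=a_i\vn\hat u^{\vn(C-1)},\qquad z_i=K\epsilon_iV(u_i),\qquad y_i=\xi_i-z_i\ge0,
\]
so that $x_1=\sum_iz_i$. We shall show that every $y_i$ is at most $1$. Concavity of $\mathsf h$ and Eq.~\eqref{eq:bsc} give
\begin{equation}\label{eq:cost}
K\epsilon_i[H(a_i)-H(u_i)]\ge y_it_i/4 .
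\end{equation}
By Eq.~\eqref{eq:max2}, $y_1\le(1-2\rho)(1-P_1)\ln C$. This first gives $x_1\ge\rho\ln C$. Then $1-P_1$ is polynomially small in $C$, and the same inequality gives $y_1=o(1)$.

Equation~\eqref{eq:max2} now also gives $KH(u)\ge(1-o(1))\xi_1t_1/4$. On the other hand, Eq.~\eqref{eq:sum} with $\ell=3$ and $L=\lceil K\sum_i\epsilon_i\rceil$ gives $KH(u)\le(1+o(1))x_3t_1/12$. Hence $x_3\ge(3-o(1))\xi_1$, and $q_3(\hat u)=o(C^{-2})$.

Next write
\[
0\le K[\Phi(u;c)-\Phi(\Delta_0;c)]=C[\ln2-H(u^{\cn K})]-\sum_i\Gamma_i,
\]
where
\[
\Gamma_i=K\epsilon_i\bigl\{H(a_i)-H(u_i\vn\hat u)-C[H(u_i)-H(u_i\vn\hat u)]\bigr\}.
\]
Each $\Gamma_i$ is nonnegative by diminishing returns, so each is at most $Cq_1(\hat u)$. Separating the terms with $k\le2$, we also have
\[
CK\epsilon_i[H(u_i)-H(u_i\vn\hat u)]=CK\epsilon_i\sum_k\gamma_kv_k(u_i)q_k(\hat u)\le Cq_1(\hat u)z_i+Cq_3(\hat u)KH(c).
\]
The last term is $o(1)$. Together with Eq.~\eqref{eq:cost}, these bounds give
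\[
y_it_i/4\le Cq_1(\hat u)(1+z_i)+o(1).
\]

Suppose that $i\ge2$ and $y_1,\dots,y_{i-1}\le1$. Then $x_1\ge S_{i-1}-n+z_i$, so $Cq_1(\hat u)\le2Ce^{-x_1}\le100e^nt_ie^{-z_i}$. Therefore
\[
y_i=\Xi-z_i\le400e^n(1+z_i)e^{-z_i}+o(1).
\]
This first gives $z_i\ge\Xi-400e^n-1$, and then $y_i\le1$ if $\Xi$ is large enough. By induction $z_j\ge\xi_j-1\ge1$. A low fixed point would have $z_j\le\xi_je^{t_j/2}B(\hat u)^{C-1}=o(1)$. This proves~\eqref{eq:end}.
\end{proof}

\subsection{Gaussian and Laplace channels}

Call a family $(c_d)_{d>0}$ \emph{flat} if the following hold as $d\to0$: the channel $c_d$ tends to $\Delta_\infty$; the even measures
\[
g_d(dh)=e^{-h}c_d(dh)/V(c_d)
\]
converge vaguely to $dh/\pi$; and their masses on unit intervals are uniformly bounded.

For Gaussian noise of variance $\sigma^2$, the measure $e^{-h}c(dh)$ is proportional to $e^{-\sigma^2h^2/2}dh$. For Laplace noise of scale $\lambda$, it is proportional to Lebesgue measure on $(-1/\lambda,1/\lambda)$ plus a unit atom at each endpoint~\cite{TS}. Since $V(c)=\int\sech h\;e^{-h}c(dh)$ and $\int\sech h\,dh=\pi$, both families are flat.

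Define $\omega_k=2k\binom{2k}k4^{-k}$, which is of order $\sqrt k$. The binomial series gives
\begin{equation}\label{eq:series}
\sum_k\omega_kr^{k-1}=(1-r)^{-3/2},\qquad B=\sum_k\gamma_k\omega_kv_k,\qquad\sum_k\gamma_k\omega_k=1 .
\end{equation}
Put
\[
Z(x)=\sum_k\gamma_k\omega_k(1-e^{-\omega_kx}),\qquad
\mathcal A(x)=\frac{x}{Z(x)^{C-1}},\qquad
\varphi(x)=C\int_0^xZ(y)\,dy-(C-1)xZ(x).
\]
Appendix~\ref{app:shape} shows that $\mathcal A$ decreases strictly from $\infty$ to a minimum at a point $x_s$, and then increases strictly to $\infty$. It also shows that $\varphi$ is negative on $(0,x_t)$ and positive beyond, for some $x_t>x_s$. For $\alpha>\mathcal A(x_s)$, let $x_+(\alpha)$ be the larger root of $\mathcal A(x)=\alpha$.

\begin{theorem}\label{thm:flat}
Fix a flat family, for example the Gaussian or the Laplace family.

(a) For all but finitely many pairs $3\le C<K$, every member of the family is ordinary, so that Proposition~\ref{prop:overlap}(a) applies.

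(b) For fixed $C\ge3$ and $K\to\infty$,
\[
KH(c_{d_s})\to\mathcal A(x_s),\qquad KH(c_{d_t})\to\mathcal A(x_t).
\]
If $KH(c_d)\to\alpha\in(\mathcal A(x_t),\infty)$ and $x=x_+(\alpha)$, then
\[
Ks(c_d)\to\varphi(x),\qquad K\bigl[1-\lim_Mm_M(c_d)\bigr]\to xZ(x).
\]
\end{theorem}

On this scale Shannon's limit is $\alpha=C\ln2$. The model is solvable because convolution changes Lebesgue measure only by a constant factor. A variable node on a flat channel therefore retains just one number from its incoming messages, their Bhattacharyya parameter. The next lemma makes this precise.

\begin{lemma}\label{lem:flat}
Let $c=c_d$ with $d\to0$, and let $b\to b_\infty$ be channels. Let continuous functions $f:[0,1)\to[0,1]$ converge locally uniformly to $f_\infty$. Then
\begin{equation}\label{eq:flat}
\frac{\E_{c\vn b}[(1-D^2)f(D^2)]}{V(c)}\to B(b_\infty)J(f_\infty),\qquad
J(f)=\frac1\pi\int f(\tanh^2z)\sech z\,dz .
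\end{equation}
Moreover $v_k(c\vn b)/V(c)\to\omega_kB(b_\infty)$. For small $d$, uniformly in $k$ and $b$,
\begin{equation}\label{eq:dom}
v_k(c\vn b)=O\bigl(\sqrt k\,V(c)B(b)\bigr),\qquad H(c\vn b)=O\bigl(V(c)B(b)\bigr).
\end{equation}
In particular, $H(c)/V(c)\to1$.
\end{lemma}

\begin{proof}
By evenness, the ratio in Eq.~\eqref{eq:flat} equals
\[
\int e^{-h'}b(dh')\int g_d(dh)\,f(\tanh^2(h+h'))\sech(h+h').
\]
The inner integral is uniformly bounded and tends to $J(f_\infty)$, locally uniformly in $h'$. The outer measure has mass $B(b)$, of which at most $2e^{-R}$ lies outside $[-R,R]$. This proves Eq.~\eqref{eq:flat}, and also that $V(c\vn b)=O(V(c)B(b))$.

Now take $f=1$ and replace $b$ by $\chi_r\vn b$. We obtain
\[
\sum_kr^{k-1}\frac{v_k(c\vn b)}{V(c)}\to B(b_\infty)(1-r)^{-3/2}.
\]
These power series have nonnegative coefficients, so their coefficients converge. For Eq.~\eqref{eq:dom}, use $r^{k-1}v_k\le\psi_r$ at $r=1-1/k$, and $\sum_k\gamma_k\sqrt k<\infty$. The last claim is the case $b=\Delta_0$, by dominated convergence.
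\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
In Steps 1 and 2, $C$ is fixed, $K\to\infty$, and $KV(c)\to\alpha\in[0,\infty)$. We pass to subsequences freely.

\emph{Step 1: the scalar recursion.} By Lemma~\ref{lem:flat}, Eq.~\eqref{eq:series} and compactness, one iteration of density evolution acts on $B(\hat u)$ as
\begin{equation}\label{eq:scalar}
B(\hat u)\longmapsto Z\bigl(\alpha B(\hat u)^{C-1}\bigr)+o(1),
\end{equation}
uniformly in $u$. For a sequence of fixed points put $x=\lim\alpha B(\hat u)^{C-1}$. Then $x_k\to\omega_kx$ and $B(\hat u)\to Z(x)$. Dominated convergence in Eq.~\eqref{eq:binom} gives
\[
K\Phi(u;c)\to xZ(x)-C\sum_k\gamma_k\bigl[1-(1+\omega_kx)e^{-\omega_kx}\bigr]=\varphi(x).
\]
The last equality holds because both sides vanish at zero and have derivative $Z-(C-1)xZ'$.

By Eq.~\eqref{eq:dom} and $\min(1,y)\le y^{2/3}$,
\[
B(\hat u)\le\sum_k\gamma_k\omega_k\min(1,x_k)=O\bigl(B(\hat u)^{4/3}\bigr).
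\]
Fixed points other than $\Delta_\infty$ therefore have $x>0$, and so $\mathcal A(x)=\alpha$. In particular, none exist for large $K$ if $\alpha<\mathcal A(x_s)$.

If $\alpha>\mathcal A(x_s)$, then $\alpha Z(x_s)^{C-1}>x_s$. For large $K$ the map~\eqref{eq:scalar} then preserves the condition $B(\hat u)\ge Z(x_s)$, which holds initially. Hence $u_c$ has limit $x=x_+(\alpha)$.

A maximizer other than $\Delta_\infty$ has $\varphi(x)\ge0$, so $x=x_+(\alpha)\ge x_t$. Thus $s(c)=0$ for large $K$ if $\alpha<\mathcal A(x_t)$, while $Ks(c)\to\varphi(x_+(\alpha))>0$ if $\alpha>\mathcal A(x_t)$. By monotonicity in $d$, this proves all of (b) except the overlap formula.

\emph{Step 2: uniqueness at finite $K$.} Suppose that, along the sequence, there is a maximizer $u$ different from both $\Delta_\infty$ and $u'=u_c$. By Step 1, $u$ and $u'$ have the same limit $x>x_s$. In the notation of Eq.~\eqref{eq:tele}, $\delta\ne0$. Put
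\[
\theta_k=\frac{v_k(\hat u')-v_k(\hat u)}{\|\delta\|}\ge0,\qquad
f(r)=\frac{\psi_r(\delta)}{\|\delta\|}=\sum_k(1-r)r^{k-1}\theta_k .
\]
Then $\sup f=1$, and evaluation at $r=1-1/k$ gives $\theta_k\le3k$. We may assume that $\theta_k\to\theta_k^\infty$ for all $k$, so that $f\to f_\infty$ locally uniformly. Since $\pi^{-1}\int_{-1}^1y^{2k-2}\sqrt{1-y^2}\,dy=\gamma_k\omega_k$, we have
\[
J:=J(f_\infty)=\sum_k\gamma_k\omega_k\theta_k^\infty\le1 .
\]

Equations~\eqref{eq:var}, \eqref{eq:tele} and \eqref{eq:flat} give
\[
\frac{K\psi_r(u'-u)}{\|\delta\|}\to\frac{(C-1)\,\alpha Z(x)^{C-2}J}{\sqrt{1-r}}.
\]
Divide by $1-r$ and compare the nonnegative coefficients. The second equation in~\eqref{eq:tele}, together with $q_k(w)\to e^{-\omega_kx}$, then gives
\[
\theta_k^\infty=(C-1)\,\alpha Z(x)^{C-2}J\,\omega_ke^{-\omega_kx},
\qquad\text{and hence}\qquad J=\frac{(C-1)xZ'(x)}{Z(x)}\,J .
\]
The multiplier is less than $1$, because $\varphi'(x)>0$ for $x>x_s$ (Appendix~\ref{app:shape}). Thus $J=0$ and $f_\infty=0$.

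It remains to exclude that the supremum of $f$ escapes to $r=1$. Since $B(\hat u)$ stays away from zero, Eq.~\eqref{eq:erasure} gives $Kv_k(c)=O(x_k)$ uniformly in $k$. Also $q_k(w)\le e^{-x_k/2}$. By Eq.~\eqref{eq:contract}, for every $\ell$,
\[
f(r)\le O(1)\Bigl[\ell(1-r)+\sup_{y\ge x_\ell}ye^{-y/2}\Bigr].
\]
Here $x_\ell\to\omega_\ell x$. Choosing first $\ell$ large and then $r_0$ close to $1$, we get $f\le\frac12$ on $[r_0,1)$ for large $K$. Since $f\to0$ uniformly on $[0,r_0]$, this contradicts $\sup f=1$.

Hence $c$ is ordinary for large $K$. For $\alpha>\mathcal A(x_t)$, Proposition~\ref{prop:overlap}(a), whose proof for $s(c)>0$ uses only that $c$ is ordinary, identifies the overlap. We get $K[1-\lim_Mm_M]=KV(c\vn\hat u_c^{\vn C})\to\alpha Z(x)^C=xZ(x)$. This completes (b).

\emph{Step 3: all degrees.} Suppose that infinitely many pairs $(C,K)$ have a member $c$ of the family with a maximizer $u\notin\{\Delta_\infty,u_c\}$. Then $K\to\infty$. Since $H(c)-H(u)\ge\frac12[V(c)-V(u)]$, Eq.~\eqref{eq:max2} gives $KV(u)\ge KV(c)-2C$. Lemma~\ref{lem:unique} therefore forces $KV(c)=O(C)$. Step 2 excludes a subsequence with constant $C$, so $C\to\infty$.

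By Theorem~\ref{thm:below} we eventually have $\ln K\ge C/\ln C$. Thus $V(c)\to0$, and Eq.~\eqref{eq:dom} applies. Put $y=B(\hat u)^{C-1}>0$. Then
\[
B(\hat u)^2\le V(\hat u)\le x_1=O(Cy),
\]
so $B(\hat u)^{-(C-3)}=O(C)$ and $B(\hat u)\to1$. Hence $x_1\ge\frac12$ eventually, and $P_1$ stays away from zero. Equations~\eqref{eq:max1} and~\eqref{eq:dom} give
\[
(C-2)P_1\ln2\le KH(u)=O\bigl(KV(c)\,y\bigr).
\]
Thus $KV(c)y/C$ stays away from zero, and so does $y$, because $KV(c)=O(C)$. Finally,
\[
KV(u)\ge KV(c)\,V(\hat u^{\vn(C-1)})\ge KV(c)\,y^2,
\]
which is at least a constant times $C$. Lemma~\ref{lem:unique} gives $u=u_c$, a contradiction.
\end{proof}

\section{Conclusions}

For large degrees, the single-transition diagram of Gallager codes is common to all symmetric channels up to $K=16^{(1+o(1))C/\ln C}$, and beyond that boundary the number of possible transitions is unbounded. To leading order, the boundary is where $C\,q_1(c)^{K-1}$ passes through $1$ for the BSC at Shannon's limit. This has the same form as the bifurcation condition found in~\cite{TS} for the paramagnetic solution of MacKay--Neal codes. Beyond it, the checks of a code that has already failed still carry enough information to decode a small group of less reliable bits.

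Gaussian and Laplace noise retain the single-transition diagram for all but finitely many degree pairs. For fixed $C$ and high rate, their rescaled thresholds and overlap curves have the same limits.

Our results concern the equilibrium branch and, in Theorem~\ref{thm:flat}, the spinodal point. We have not counted unstable solutions at finite $K$. Nor have we made the degree cutoffs explicit, so the theorems do not decide any particular small ensemble.

\appendix

\section{The variational formula}\label{app:rs}

We prove Proposition~\ref{prop:rs}. The lower bound follows Montanari's interpolation~\cite{Mon05}. The upper bound follows the scheme of Aizenman, Sims and Starr~\cite{ASS}, as used for inference and for regular graphs in~\cite{CKPZ,CP}. Implied constants may depend on $C$ and $K$, and $o(1)$ refers to $M\to\infty$ at a fixed small $\epsilon>0$.

Take $X$ uniform on $\{\pm1\}^M$ and observe each bit through $c$. Place checks on uniformly chosen free sockets and disclose their values. We also allow \emph{fields}. A field occupies one random free socket and observes its bit through a fixed channel $\hat u$. Each check or field changes the conditional entropy by at most $\ln2$. Finally, disclose each bit independently with probability $\vartheta$, where $\vartheta$ is uniform on $[0,\epsilon]$. This changes the entropy by at most $\epsilon M$.

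We use the pinning lemma~\cite{Mon08,CKPZ}. After such a disclosure, the posterior law of any fixed number of uniformly chosen bits is within $o(1)$ of the product of its marginals in expected total variation. This holds uniformly in the joint law of the bits and the other observations. The same is then true for bits at random free sockets, as long as a fraction at least $\epsilon/2$ of the sockets is free.

Let $\nu$ be the random channel whose $D$ is distributed as the absolute posterior mean of the bit at a random free socket. The chain rule and uniform continuity of entropy give the following expected changes, each up to $o(1)$.
\begin{enumerate}
\item Adding a check lowers the entropy by $\E H(\nu^{\cn K})$.
\item Adding $K$ fields lowers it by $K\E[H(\nu\cn\hat u)-H(\hat u)]$.
\item Adding a new bit with $C$ checks, each using $K-1$ old free sockets, raises it by $\E[H(c\vn\hat\nu^{\vn C})-CH(\hat\nu)]+O(\epsilon)$.
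\end{enumerate}
In the third item, the first term is the uncertainty of the new bit. Once that bit is known, $C$ parities of old bits are known, which gives the second term.

\emph{Lower bound.} Start with $K\lfloor(1-\epsilon)MC/K\rfloor$ fields and no checks. The entropy is at least $MH(c\vn\hat u^{\vn C})-\epsilon M$. Replace the fields by checks, $K$ fields at a time. By items 1 and 2, each replacement changes the entropy by
\[
\E\sum_k\gamma_k\bigl[Kq_k(u)^{K-1}(1-q_k(\nu))-1+q_k(\nu)^K\bigr]+o(1).
\]
Over $q_k(\nu)\ge0$, each bracket is smallest at $q_k(\nu)=q_k(u)$. The change is therefore at least $(K-1)H(u^{\cn K})-KH(\hat u)+o(1)$. Summing, and then adding the remaining $O(\epsilon M)$ checks, gives $\liminf s_M(c)\ge\Phi(u;c)-O(\epsilon)$.

\emph{Upper bound.} Let $F(M,\ell)$ be the expected entropy with $\ell$ checks and no fields. Take $\tau$ uniform on $[1-2\epsilon,1-\epsilon]$ and put $\ell_M=\lfloor\tau MC/K\rfloor$. For each fixed $i$, the laws of $\ell_{M+1}-i$ and $\ell_M$ differ by $o(1)$ in total variation. Also $\ell_{M+1}-\ell_M\in\{0,1\}$. Its conditional mean given $\ell_M$ is $C/K+O(\epsilon)$, except at the two extreme values of $\ell_M$. Item 1 therefore gives
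\[
\E F(M,\ell_{M+1}-C)-\E F(M,\ell_M)=(C-C/K)\,\E H(\nu^{\cn K})+O(\epsilon)+o(1),
\]
where $\nu$ belongs to the system $(M,\ell_M)$.

Now delete the last bit and its checks from the system $(M+1,\ell_{M+1})$. Given the number of deleted checks, a uniform system on $M$ bits remains. With probability $1-O(\epsilon)-o(1)$, exactly $C$ distinct checks are deleted. The other cases contribute $O(\epsilon)+o(1)$, since all the entropy changes involved are bounded. Thus item 3 evaluates $\E F(M+1,\ell_{M+1})-\E F(M,\ell_{M+1}-C)$. Adding the two differences yields
\[
\E F(M+1,\ell_{M+1})-\E F(M,\ell_M)=\E\Phi(\nu;c)+O(\epsilon)+o(1).
\]
Summation over $M$ gives $\limsup s_M(c)\le\max_u\Phi(u;c)+O(\epsilon)$. Letting $\epsilon\to0$ completes the proof.

\section{Shape of the scalar curves}\label{app:shape}

We have $\varphi'=Z-(C-1)xZ'$ and $\mathcal A'=\varphi'/Z^C$. Also $\varphi(0)=0$, and $\varphi'\to1$ as $x\to\infty$. Since $Z(x)=O(x^{2/3})$ and $Z\le1$, the function $\mathcal A$ tends to infinity at both ends of $(0,\infty)$. It therefore suffices to show that $\varphi'$ is negative up to some point $x_s$ and positive beyond it. We use the classical rule of signs for Laplace transforms.

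Put $Q(t)=\sum_{\omega_k>t}\gamma_k\omega_k$ and $\Lambda(t)=\sum_{\omega_k\le t}\gamma_k\omega_k^2$. Termwise integration gives
\[
\varphi'(x)=x^2\int_0^\infty e^{-tx}W(t)\,dt,\qquad W(t)=tQ(t)-(C-2)\Lambda(t).
\]
We have $\omega_1=1$, $\omega_2=3/2$ and $\omega_3=15/8$. The values of $\Lambda$ at these points are $1/2$, $11/16$ and $103/128$.

On $(0,1)$, $W(t)=t$. On $[\omega_k,\omega_{k+1})$, $Q$ equals $\kappa_k=\binom{2k}k4^{-k}$, so $tQ(t)\le(2k+1)\kappa_k^2$. This bound decreases in $k$, so $tQ(t)\le3/4$ for all $t\ge1$. If $C\ge4$, it follows that $W\le-1/4$ on $[1,\infty)$. If $C=3$, then $W\ge0$ on $[1,3/2)$, $W\ge-1/8$ on $[3/2,15/8)$, and $W\le-7/128$ afterwards.

In both cases $W_1(t)=\int_0^tW$ changes sign exactly once, from positive to negative, at some $t_0$. Hence
\[
x^{-3}e^{t_0x}\varphi'(x)=\int_0^\infty e^{(t_0-t)x}W_1(t)\,dt
\]
is strictly increasing in $x$. It is positive for large $x$. It is negative for small $x$, because $W$ is eventually below a negative constant. This proves the claim.

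\end{document}
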